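\documentclass[pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{A direct proof of the trade-off capacity theorem for quantum Hadamard
channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rates at which a quantum channel carries classical and quantum information
with limited entanglement assistance are known, in general, only through a
formula involving arbitrarily many uses of the channel. Br\'{a}dler, Hayden,
Touchette, and Wilde showed that one use suffices for Hadamard channels, and
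Wilde and Hsieh later shortened the argument. Both proofs establish the
additivity of weighted sums of entropies and then recover the capacity region
from the maxima of these sums. Here, we give a proof without that detour,
taking the general multi-letter coding theorems as known. From any input
ensemble for $n$ uses of a finite-dimensional Hadamard channel, we write down
an ensemble for one use that achieves all of the same rates per use. Checking
this takes only the chain rule and the monotonicity of conditional entropy.
There are no Lagrange multipliers, no supporting hyperplanes, and no induction.
The construction also gives the classical-quantum and classical-entanglement
regions and the known additivity relations, and it extends to the Unruh
channel, whose output is infinite-dimensional.
\end{abstract}

\maketitle

\section{Introduction}

Quantum Shannon theory seeks formulas for the best rates of communication over
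a noisy quantum channel. The coding theorems for classical
information~\cite{Holevo,SW} and for quantum
information~\cite{Lloyd,ShorQ,Devetak} supply such formulas, but they call for
an optimization over inputs to arbitrarily many uses of the channel. This
regularization cannot be dropped in general~\cite{Hastings,DSS}. When one use
is enough, the formula is said to single-letterize, and the capacity becomes
the solution of an optimization problem of fixed size.

The same question arises when several resources trade against one another.
Shor found the region of rates for classical communication with limited
entanglement (CE)~\cite{ShorCE}, and Devetak and Shor found the region for
simultaneous classical and quantum communication (CQ)~\cite{DS}. Hsieh and
Wilde then determined the region for all three resources (CQE)~\cite{HW}. Each
of these characterizations is regularized. Br\'{a}dler, Hayden, Touchette, and
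Wilde proved that all three single-letterize for Hadamard
channels~\cite{BHTW}, the channels whose complement is
entanglement-breaking~\cite{KMNR}. Their examples include the generalized
dephasing channels, the cloning channels, and the Unruh channel.

The original proof treats the CQ and CE trade-off curves separately, by means
of two families of objective functions, and assembles the CQE region from the
two curves and a bounding plane. Wilde and Hsieh replaced these functions with
a single two-parameter family, the quantum dynamic capacity
formula~\cite{WH}. Their proof is the one in the textbook
account~\cite{WildeBook}, and it is the simplest earlier proof that we know. It
has three stages. A convex optimization argument shows that the formula
determines the boundary of the region. An entropic argument shows that the
formula is additive on a pair of channels, one of them Hadamard. An induction
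then passes from two uses to $n$.

In this paper, we replace the three stages with one construction. Given an
input for $n$ uses, choose a position at random, measure the outputs at the
earlier positions, and send the conditional state of the chosen input through
one use of the channel. The reason that this works is short. A Hadamard channel
and its complement lie on a chain
\[
\text{input}\to\text{output}\to\text{outcome}\to\text{environment},
\]
in which the outcome is classical. Conditioning on past outcomes thus leaves
more entropy than conditioning on past inputs or outputs, and less than
conditioning on past environments. In the three bounds that define the CQE
region, input and output entropies have positive signs and the environment
entropy has a negative sign. One ensemble therefore does at least as well on
all three bounds at once, and there is no need to weigh them against each
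other.

The ingredients have a history. The data-processing steps on either side of the
classical outcome appear, for two channels, in the additivity proofs of
Refs.~\cite{BHTW,WH}, which build on Refs.~\cite{DS,ShorEB}. An auxiliary
variable made of past outputs is the device of Gallager's converse for degraded
broadcast channels~\cite{Gallager}. Wang, Das, and Wilde used it for Hadamard
broadcast channels~\cite{WDW}, and their converse contains the output and
environment estimates that we need. Our contribution is to apply this device to
each entropy of the CQE problem separately, the input entropy included, and to
observe that the optimization arguments of the earlier proofs then become
unnecessary. We use none of the lemmas of those papers.

Section~\ref{sec:def} sets up notation and recalls the structure of Hadamard
channels. Section~\ref{sec:review} states the multi-letter coding theorems.
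Section~\ref{sec:main} proves the single-letterization of the CQE region, and
then derives the CQ and CE results and the additivity relations.
Appendix~\ref{app:closed} checks that the one-shot regions are closed, and
Appendix~\ref{app:unruh} treats the Unruh channel. Apart from the appendices,
all systems are finite-dimensional.

\section{Definitions and Notation}
\label{sec:def}

\subsection{Quantum Channels and Classical-Quantum States}

Let $\cN$ be a quantum channel from $A'$ to $B$, with isometric extension
$U_{\cN}^{A'\to BE}$ and complementary channel $\cN^{c}$ from $A'$ to $E$. An
\emph{ensemble} for $\cN$ is a state
\[
\rho^{XA'}=\sum_{x}p(x)\proj{x}^{X}\otimes\rho_{x}^{A'},
\]
where the classical \emph{label} $X$ takes finitely many values. The states
$\rho_{x}$ may be mixed, and $A$ denotes a system that purifies each of them.
Entropies involving $B$ or $E$ refer to the state after the channel has acted.

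For $n$ channel uses, $B^{n}$ abbreviates $B_{1}\cdots B_{n}$ and $B_{<i}$
abbreviates $B_{1}\cdots B_{i-1}$, and likewise for other systems.

\subsection{Information-Theoretic Quantities}

We write $H$ for the von Neumann entropy, and we set $H(S|T)=H(ST)-H(T)$,
$I(S;T)=H(S)-H(S|T)$, and $I(S\rangle T)=-H(S|T)$. The one substantial fact
that we need is the monotonicity of conditional entropy, a form of strong
subadditivity~\cite{LR}: if a channel takes $T$ to $T'$, then
\begin{equation}
H(S|T)\leq H(S|T').\label{eq:mono}
\end{equation}
Subadditivity and concavity of the entropy are special cases.

To each ensemble we attach the vector $\h(\rho)=(h_{1},h_{2},h_{3},h_{4})$
given by
\[
\h(\rho)\equiv\big(H(B),\,H(A'|X),\,H(B|X),\,-H(E|X)\big).
\]
Inequalities between vectors are meant coordinatewise. For each value of $X$,
the states of $AA'$ and of $ABE$ are pure, so that $H(A|X)=H(A'|X)$ and
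$H(AB|X)=H(E|X)$. Hence
\begin{equation}
\begin{aligned}
H(A|X)&=h_{2}, & I(A\rangle BX)&=h_{3}+h_{4},\\
I(X;B)&=h_{1}-h_{3}, & I(AX;B)&=h_{1}+h_{2}+h_{4}.
\end{aligned}
\label{eq:dictionary}
\end{equation}
The vector $\h$ is additive on tensor products of ensembles.

\subsection{Hadamard Channels}

The channel $\cN$ is \emph{Hadamard} if $\cN^{c}$ is entanglement-breaking. In
that case $\cN^{c}$ has a finite family of rank-one Kraus operators
$|\xi_{y}\rangle^{E}\langle\zeta_{y}|^{A'}$, with each $|\xi_{y}\rangle$ a unit
vector~\cite{HSR}. The map
\[
\sum_{y}|y\rangle\otimes|\xi_{y}\rangle^{E}\langle\zeta_{y}|^{A'}
\]
is then an isometric extension of $\cN^{c}$. So is $U_{\cN}$, with $B$ in the
role of the environment, and the two differ by a partial isometry on that
environment. The receiver can therefore convert $B$ into the register holding
$|y\rangle$ and measure it, obtaining a classical variable $Y$. Preparing
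$|\xi_{y}\rangle$ on outcome $y$ reproduces $\cN^{c}$. This gives the standard
chain of channels
\begin{equation}
A'\xrightarrow{\ \cN\ }B\xrightarrow{\ \cD_{1}\ }Y\xrightarrow{\ \cD_{2}\ }E,
\label{eq:chain}
\end{equation}
in which $Y$ is classical and $\cD_{2}\circ\cD_{1}\circ\cN=\cN^{c}$.

When there are several uses, each entropy below involves at most one of
$A_{i}',B_{i},Y_{i},E_{i}$ for each $i$. We evaluate it by applying the
corresponding channel to $A_{i}'$ and discarding the uses that do not appear.

\section{Review of Capacity Regions}
\label{sec:review}

Let $C$ and $Q$ be the rates of classical and quantum communication. Outside of
entropies, $E$ is the rate of entanglement consumption. The CQE region of an
ensemble $\rho$ consists of all $C,Q,E\geq0$ with
\begin{equation}
\begin{aligned}
C+2Q&\leq I(AX;B)_{\rho},\\
Q-E&\leq I(A\rangle BX)_{\rho},\\
C+Q-E&\leq I(X;B)_{\rho}+I(A\rangle BX)_{\rho}.
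\end{aligned}
\label{eq:CQE}
\end{equation}
Its CQ region consists of all $C,Q\geq0$ with
\begin{equation}
C\leq I(X;B)_{\rho},\qquad Q\leq I(A\rangle BX)_{\rho},\label{eq:CQ}
\end{equation}
and its CE region consists of all $C,E\geq0$ with
\begin{equation}
C\leq I(AX;B)_{\rho},\qquad E\geq H(A|X)_{\rho}.\label{eq:CE}
\end{equation}
For $\mathrm{R}\in\{\mathrm{CQE},\mathrm{CQ},\mathrm{CE}\}$, the one-shot
region $\cC_{\mathrm{R}}^{(1)}(\cN)$ is the union of the corresponding regions
over all ensembles for $\cN$. The coding theorems of Refs.~\cite{HW},
\cite{DS}, and \cite{ShorCE}, respectively, state that the capacity region of
any finite-dimensional channel is
\begin{equation}
\cC_{\mathrm{R}}(\cN)=\overline{\bigcup_{n\geq1}\frac{1}{n}\,
\cC_{\mathrm{R}}^{(1)}(\cN^{\otimes n})}.\label{eq:reg}
\end{equation}
As in Ref.~\cite{BHTW}, these theorems are the starting point, and the task is
to remove the union over $n$.

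\section{Single-Letterization of the Trade-off Regions for Hadamard Channels}
\label{sec:main}

\subsection{CQE Region}

\begin{theorem}
\label{thm:CQE}
Let $\cN$ be a finite-dimensional Hadamard channel. For every $n\geq1$,
\[
\cC_{\mathrm{CQE}}(\cN)=\frac{1}{n}\,\cC_{\mathrm{CQE}}^{(1)}(\cN^{\otimes n})
=\cC_{\mathrm{CQE}}^{(1)}(\cN).
\]
\end{theorem}

The theorem rests on the next lemma. Allowing the channels in it to differ does
not lengthen the proof, and we use this freedom later.

\begin{lemma}
\label{lem:main}
Let $\cN_{1},\ldots,\cN_{n}$ be finite-dimensional channels, the first $n-1$ of
them Hadamard, and let $\rho$ be an ensemble for their tensor product. Let
$\rho_{i}$ be the resulting state of $XY_{<i}A_{i}'$, regarded as an ensemble
for $\cN_{i}$ with label $XY_{<i}$. Then
\[
\h(\rho)\leq\sum_{i=1}^{n}\h(\rho_{i}).
\]
\end{lemma}

\begin{proof}
Let $S$ be any one of $A'$, $B$, $E$. Moving the first $i-1$ systems along
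(\ref{eq:chain}) acts only on the conditioning system, so (\ref{eq:mono}) gives
\begin{multline*}
H(S_{i}|XA_{<i}')\leq H(S_{i}|XB_{<i})\\
\leq H(S_{i}|XY_{<i})\leq H(S_{i}|XE_{<i}).
\end{multline*}
Sum over $i$. By the chain rule, $H(S^{n}|X)$ is the first of the four sums
when $S=A'$, the second when $S=B$, and the fourth when $S=E$. Comparing it
with the third sum in each case yields
\begin{align*}
H(A'^{n}|X)&\leq\textstyle\sum_{i}H(A_{i}'|XY_{<i}),\\
H(B^{n}|X)&\leq\textstyle\sum_{i}H(B_{i}|XY_{<i}),\\
H(E^{n}|X)&\geq\textstyle\sum_{i}H(E_{i}|XY_{<i}).
\end{align*}
These are the last three coordinates of the claim. The first coordinate is
subadditivity, $H(B^{n})\leq\sum_{i}H(B_{i})$.
\end{proof}

\smallskip

\begin{proof}[Proof of Theorem~\ref{thm:CQE}]
Let $\rho$ be an ensemble for $\cN^{\otimes n}$. Define an ensemble $\sigma$
for $\cN$ by choosing $i$ uniformly, drawing from $\rho_{i}$, and adding $i$ to
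the label. Its three conditional entropies are the averages of those of the
$\rho_{i}$, and its output entropy is at least the average, by concavity.
Lemma~\ref{lem:main} therefore gives
\begin{equation}
\h(\sigma)\geq\frac{1}{n}\,\h(\rho).\label{eq:dom}
\end{equation}
By (\ref{eq:dictionary}), the right-hand sides of (\ref{eq:CQE}) are
\[
h_{1}+h_{2}+h_{4},\qquad h_{3}+h_{4},\qquad h_{1}+h_{4}.
\]
Thus the region of $\sigma$ contains $1/n$ times the region of $\rho$, and
$\frac{1}{n}\cC_{\mathrm{CQE}}^{(1)}(\cN^{\otimes n})\subseteq
\cC_{\mathrm{CQE}}^{(1)}(\cN)$. Product ensembles give the opposite inclusion.
Every term of the union in (\ref{eq:reg}) is then the one-shot region, which is
closed by the routine compactness argument of Appendix~\ref{app:closed}.
\end{proof}

\smallskip

The signs of the rates played no part. The same proof thus applies to the
dynamic capacity region of Ref.~\cite{WH}, which is given by (\ref{eq:CQE}) and
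(\ref{eq:reg}) with rates of either sign.

\subsection{CQ and CE Regions}

The bounds (\ref{eq:CQ}) and (\ref{eq:CE}) each penalize one coordinate of
$\h$, namely $h_{3}$ and $h_{2}$. It is enough to remove any surplus that
$\sigma$ has in that coordinate.

\begin{theorem}
\label{thm:two}
Theorem~\ref{thm:CQE} also holds with $\mathrm{CQ}$ or $\mathrm{CE}$ in place
of $\mathrm{CQE}$.
\end{theorem}

\begin{proof}
Take $\rho$ and $\sigma$ as in (\ref{eq:dom}), and put $\mathbf{r}=\h(\rho)/n$.
For $t\in[0,1]$, form $\sigma_{t}$ from $\sigma$ as follows. With probability
$t$, replace the state drawn by one of its eigenvectors, chosen according to
the eigenvalues, and record these choices in the label. The average input does
not change, and $H(E|X)$ does not increase, by concavity. So for all $t$,
\[
h_{1}(\sigma_{t})\geq r_{1},\qquad h_{4}(\sigma_{t})\geq r_{4}.
\]
The vector $\h(\sigma_{t})$ is affine in $t$. At $t=1$ all inputs are pure, so
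that $h_{2}=0$ and $h_{3}=-h_{4}$.

For the CE region, we have
$h_{2}(\sigma_{1})=0\leq r_{2}\leq h_{2}(\sigma_{0})$. Choose $t$ with
$h_{2}(\sigma_{t})=r_{2}$. Then $\sigma_{t}$ has $H(A|X)=r_{2}$ and
$I(AX;B)\geq r_{1}+r_{2}+r_{4}$.

For the CQ region, we may assume that $r_{3}+r_{4}\geq0$, since the region of
$\rho$ is otherwise empty. Then
\[
h_{3}(\sigma_{1})=-h_{4}(\sigma_{1})\leq-r_{4}\leq r_{3}\leq h_{3}(\sigma_{0}).
\]
Choose $t$ with $h_{3}(\sigma_{t})=r_{3}$. Then $\sigma_{t}$ has
$I(X;B)\geq r_{1}-r_{3}$ and $I(A\rangle BX)\geq r_{3}+r_{4}$.

In both cases the region of $\sigma_{t}$ contains $1/n$ times the region of
$\rho$, and we conclude as in Theorem~\ref{thm:CQE}.
\end{proof}

\subsection{Additivity Relations}

The additivity statements that drive the earlier proofs were not needed above,
but they follow at once. For a vector $\mathbf{w}$ of four nonnegative weights,
let $F_{\mathbf{w}}(\cN)\equiv\sup_{\rho}\mathbf{w}\cdot\h(\rho)$.

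\begin{corollary}
\label{cor:add}
If $\cN_{1}$ and $\cN_{2}$ are finite-dimensional channels and $\cN_{1}$ is
Hadamard, then
\[
F_{\mathbf{w}}(\cN_{1}\otimes\cN_{2})
=F_{\mathbf{w}}(\cN_{1})+F_{\mathbf{w}}(\cN_{2}).
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:main} with $n=2$ bounds the left side by the right. Product
ensembles give the reverse bound.
\end{proof}

\smallskip

The two functions of Ref.~\cite{BHTW},
\begin{align*}
f_{\lambda}&=\max_{\rho}\,[I(X;B)+\lambda I(A\rangle BX)], & &\lambda\geq1,\\
g_{\lambda}&=\max_{\rho}\,[I(AX;B)-\lambda H(A|X)], & &0\leq\lambda\leq1,
\end{align*}
correspond to the weights $(1,0,\lambda-1,\lambda)$ and $(1,1-\lambda,0,1)$.
The quantum dynamic capacity formula of Ref.~\cite{WH} corresponds to
$(1+\mu,1,\lambda,1+\lambda+\mu)$ with $\lambda,\mu\geq0$.

We also recover the fact that maximizers of $f_{\lambda}$ and $g_{\lambda}$
give points on the trade-off curves of a Hadamard channel. By
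Theorem~\ref{thm:two}, the bounds $C+\lambda Q\leq f_{\lambda}$ and
$C-\lambda E\leq g_{\lambda}$ hold on the whole of the respective capacity
regions. A maximizer attains equality at the corner of its region
(\ref{eq:CQ}) or (\ref{eq:CE}). That corner has nonnegative rates, because
(\ref{eq:chain}) implies $H(A|BX)\leq H(A|EX)=-H(A|BX)$.

\section{Conclusion}

The trade-off regions of a Hadamard channel single-letterize because a
classical variable sits between the receiver and the environment. Conditioning
on its past values turns any ensemble for many uses into an equally good
ensemble for one use. The comparison holds entropy by entropy, which is why it
needs no information about the shape of the region or about the ensembles that
attain its boundary. The formulas of Ref.~\cite{BHTW} for particular channels
are evaluations of the one-shot regions, and we have not repeated them.

One may ask whether a comparison of this kind exists in the static setting,
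where the parties share a state produced by a Hadamard channel. The
optimization there is over instruments that may discard a quantum system. Our
construction does not address it, and Ref.~\cite{WildeStatic} lists its full
single-letterization as open.

\appendix

\section{Closedness of the One-Shot Regions}
\label{app:closed}

The next lemma lets us drop the closure in (\ref{eq:reg}). Its hypothesis holds
for every finite-dimensional channel.

\begin{lemma}
\label{lem:closed}
Suppose that $A'$ is finite-dimensional and that $H(\cN(\omega))$ and
$H(\cN^{c}(\omega))$ are finite, continuous functions of the input state
$\omega$. Then the set of vectors $\h(\rho)$ is compact, and it does not grow
if countable labels are allowed. The three one-shot regions are closed.
\end{lemma}

\begin{proof}
As $\omega$ ranges over input states, the points
\[
\big(\omega,\,H(\omega),\,H(\cN(\omega)),\,H(\cN^{c}(\omega))\big)
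\]
form a compact set in a finite-dimensional space. By Carath\'{e}odory's
theorem, its convex hull is compact, and so contains all countable convex
combinations as well. A point of the hull lists the average input and the three
conditional entropies of an ensemble, and $\h$ is a continuous function of this
point. This proves the first two claims. Given a convergent sequence in a
one-shot region, pass to a subsequence along which the associated vectors $\h$
converge. The defining inequalities are linear and non-strict, so they hold in
the limit.
\end{proof}

\section{The Unruh Channel}
\label{app:unruh}

For $z\in[0,1)$, the Unruh channel of Ref.~\cite{BHTW} and its complement act
on a qubit as
\[
\cN_{\mathrm{U}}=\bigoplus_{l\geq2}p_{l}\,\cS_{l},\qquad
\cN_{\mathrm{U}}^{c}=\bigoplus_{l\geq2}p_{l}\,\cS_{l}^{c},
\]
where $p_{l}=(1-z)^{3}z^{l-2}l(l-1)/2$. Here $\cS_{l}$ is the $1\to(l-1)$
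cloning channel. Its output and environment have dimensions $l$ and $l-1$, and
it is a Hadamard channel~\cite{Bradler}.

\begin{theorem}
With the regions defined by (\ref{eq:reg}), Theorems~\ref{thm:CQE}
and~\ref{thm:two} hold for $\cN_{\mathrm{U}}$.
\end{theorem}

\begin{proof}
The block structure gives
\[
H(\cN_{\mathrm{U}}(\omega))=H(p)+\sum_{l}p_{l}\,H(\cS_{l}(\omega)),
\]
and likewise for the complement. Since $p_{l}$ decays exponentially, $H(p)$ and
$\sum_{l}p_{l}\log l$ are finite. Both series thus converge uniformly in
$\omega$, and Lemma~\ref{lem:closed} applies.

Indicate the channel by a superscript on $\h$, and put
$\mathbf{c}=H(p)\,(1,0,1,-1)$. Fix a chain (\ref{eq:chain}) for each $\cS_{l}$,
and let $l_{1},\ldots,l_{n}$ be independent with distribution $p$. For an
ensemble $\rho$ for $n$ uses,
\begin{align*}
\h^{\cN_{\mathrm{U}}^{\otimes n}}(\rho)
&=n\mathbf{c}+\mathbb{E}\,
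\h^{\cS_{l_{1}}\otimes\cdots\otimes\cS_{l_{n}}}(\rho)\\
&\leq n\mathbf{c}+\sum_{i}\mathbb{E}\,\h^{\cS_{l_{i}}}(\rho_{i})\\
&=\sum_{i}\mathbb{E}\,\h^{\cN_{\mathrm{U}}}(\rho_{i}).
\end{align*}
The first line is again the block structure. The second applies
Lemma~\ref{lem:main} for each choice of $l_{1},\ldots,l_{n}$. The third holds
because $\rho_{i}$ depends only on $l_{<i}$, which is independent of $l_{i}$.
Mixing the $\rho_{i}$ over $i$ and $l_{<i}$, with both added to the label,
gives a countable ensemble that satisfies (\ref{eq:dom}).
Lemma~\ref{lem:closed} replaces it with a finite one. From (\ref{eq:dom})
onward, both proofs are unchanged.
\end{proof}

\end{document}
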